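# On dependent priors in Bayesian index policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the arms are independent a priori, Bayes-UCB is asymptotically optimal in one-parameter exponential family bandit models for essentially any positive prior density. We determine how far this extends to joint priors. For an instance with distinct means, the answer depends on one number $\varrho\ge1$, computed from the two largest means. If $\varrho<2$, a prior with a smooth positive density can make the regret grow like $T^{1-\varrho/2+o(1)}$, and no such prior does worse, whatever the number of arms. If $\varrho>2$, every continuous positive density gives asymptotic optimality. For Gaussian rewards the worst case is $T^{1/2+o(1)}$ at every such instance. For Poisson rewards the transition occurs when the best mean is twice the second. The same results hold for Thompson Sampling. We also give a modified Bayes-UCB index that is asymptotically optimal for all these priors, at every instance.

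## 1 Introduction

This paper asks how freely the prior of a Bayesian bandit algorithm can be chosen if its frequentist regret is to stay small. An agent faces $K\ge2$ arms with unknown means $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$. In round $t$ it selects an arm $A_t$, using its past observations and possibly some randomization, and receives an independent sample from that arm. With $\mu^*=\max_a\mu_a$ and $N_a(T)$ the number of draws of arm $a$ in $T$ rounds, the regret is
$$R_{\boldsymbol\mu}(T)=\sum_a(\mu^*-\mu_a)\,\mathbb E_{\boldsymbol\mu}[N_a(T)].$$
Lai and Robbins [9] proved that an algorithm with sub-polynomial regret on all instances satisfies, for each suboptimal arm,
$$\liminf_{T\to\infty}\frac{\mathbb E_{\boldsymbol\mu}[N_a(T)]}{\log T}\ge\frac1{d(\mu_a,\mu^*)},$$
where $d$ is the Kullback-Leibler divergence. An algorithm is *asymptotically optimal* at $\boldsymbol\mu$ if the corresponding upper limits do not exceed these values.

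Two Bayesian algorithms are known to reach this bound. Thompson Sampling [15] does so for Bernoulli rewards with uniform priors [8]. For Bayes-UCB [7], Kaufmann [6, Theorem 3] proved optimality of a clipped version in all one-parameter exponential families, for product priors with positive densities. She concluded that the prior does not affect asymptotic optimality. This contrasts with the two-parameter Gaussian model, in which some improper priors make Thompson Sampling fail [5].

The product form is a real restriction, since sharing information between arms is a main reason for using a prior. Less is known without it. Srivastava, Reverdy and Leonard [14] bound the regret of a variant of Bayes-UCB for Gaussian rewards with a correlated Gaussian prior. Gopalan, Mannor and Mansour [4] give logarithmic high-probability bounds for Thompson Sampling with a finitely supported prior that charges the true parameter, and leave continuous priors open. Liu and Li [11] obtain lower bounds of order $\sqrt T$ with two-point priors, on instances whose gap shrinks with $T$.

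We keep positivity of the density and drop independence. The prior and the instance are both fixed as $T$ grows. Our main result (Theorem 5) gives the exact worst-case regret exponent at every instance with distinct means, and the exact worst-case constant in the logarithmic regime.

The failure comes from the Occam factor of Bayesian model comparison [10, 13]. After $t$ draws, the mean of an arm is known to within $t^{-1/2}$. A part of the prior that predicted this value precisely then gains a factor $\sqrt t$ over a diffuse part. Under a product prior, this factor cancels from the posterior of the other arms. Under a joint prior, the same part may also predict that another arm is bad. Half of the $\log t$ units of evidence needed to discard that arm are then obtained without drawing it. The matching upper bound is more delicate, because each suboptimal arm could supply its own factor $\sqrt t$. We show that these factors cannot be accumulated when the means are distinct.

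Section 2 sets up the model and our tools. Section 3 states the main results and proves the polynomial upper and lower bounds. Section 4 presents the modified index. The remaining proofs are in the appendix.

**Notation.** The successive rewards of arm $a$ are $Y_{a,1},Y_{a,2},\dots$, and $\hat\mu_{a,n}$ is the mean of the first $n$. For a vector $\boldsymbol\lambda$ we write $\lambda^*=\max_a\lambda_a$. The open cube of center $\boldsymbol z$ and radius $r$ for the supremum norm $\|\cdot\|$ is $Q(\boldsymbol z,r)$. The letters $\kappa$ and $C$ denote positive constants that may change from line to line.

## 2 Exponential family bandit models with a joint prior

### 2.1 Rewards and divergence

Rewards follow distributions $e^{\theta x-b(\theta)}\xi(dx)$, $\theta\in\Theta$. We assume that $\Theta$ is the whole natural parameter space, that it is open, and that $\xi$ is not a point mass. The means fill an open interval $J=(\mu^-,\mu^+)$ whose closure contains the support of $\xi$. The distribution $\nu^u$ with mean $u$ has natural parameter $\theta(u)$ and variance $V(u)$.

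The divergence is
$$d(y,u)=\int_y^u\frac{z-y}{V(z)}\,dz,$$
a formula we also use when $y$ is a finite endpoint of $J$. We put $d^+(y,u)=d(y,u)\mathbf 1_{y<u}$. The log-likelihood ratio of $\nu^u$ to $\nu^v$ at $y$ is
$$\ell(y;u,v)=(\theta(u)-\theta(v))(y-v)-d(v,u)=d(y,v)-d(y,u).\tag{1}$$

We use the following standard facts (see [1]). The family is stochastically increasing. On compact subsets of $J$, $|\theta(u)-\theta(v)|\asymp|u-v|$ and $d(v,u)\asymp(u-v)^2$. For $v\in J$, $d(v,u)\to\infty$ as $u$ approaches either end of $J$. Finally, Chernoff's inequality gives
$$\mathbb P\big(n\,d(\hat\mu_{a,n},\mu_a)>x\big)\le2e^{-x}.\tag{2}$$

### 2.2 The ratio $\varrho$

For $v<u$ in $J$, let
$$\varrho(u,v)=\inf_{x\in J,\ x<v}\frac{d(x,u)}{d(x,v)}\ \ge1 .$$
This ratio is due to Fan and Glynn [2], who showed that it governs the tail of the regret of kl-UCB. They also expressed it as a limit and identified the families in which it equals one. We need the following explicit form. Let $\omega(z)=z-\mu^-$ if $\mu^-$ is finite and $\omega(z)=1$ otherwise, and set
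$$w(u)=\int_{\mu^-}^u\frac{\omega(z)}{V(z)}\,dz .$$

**Lemma 1.** *The infimum defining $\varrho$ is the limit as $x\downarrow\mu^-$. If $w\equiv\infty$, then $\varrho\equiv1$. Otherwise $\varrho(u,v)=w(u)/w(v)$, and for all $y$ in the closure of $J$,*
$$d^+(y,v)\le\frac{w(v)}{w(u)}\,d(y,u),\qquad d^+(y,v)\le\frac{w(v)}{\omega(v)}\,(v-y)_+ .\tag{3}$$

**Proof.** Put $k_x(z)=(z-x)_+/(v-x)$. Then
$$d(x,v)=(v-x)\int_{\mu^-}^v\frac{k_x}{V},\qquad d(x,u)-d(x,v)=(v-x)\int_v^u\frac{k_x}{V}.$$
As $x\downarrow\mu^-$, $k_x(z)$ tends to $\omega(z)/\omega(v)$, increasingly if $z<v$ and decreasingly if $z>v$. All the claims follow by monotone convergence. ∎

**Lemma 2.** *Let $v<u<u'$ belong to $J$. There is $g>0$ such that*
$$\phi(y)=\exp\big(\ell(y;u',u)+g+g(u-y)_+\big)$$
*has mean at most one under $\nu^z$ for every $z\le v$.*

**Proof.** Let $h=\theta(u')-\theta(u)$. For $g\le h$ the function $\phi$ is nondecreasing, so it suffices to consider $z=v$. For $g=0$, the logarithm of the mean is
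$$[b(\theta(v)+h)-b(\theta(v))]-[b(\theta(u)+h)-b(\theta(u))],$$
which is negative by strict convexity. Dominated convergence gives the claim for small $g$. ∎

### 2.3 Posterior distributions

**Definition 3.** *A probability distribution $\Pi$ on $J^K$ is an admissible prior if it has a density $f\ge\underline f$, for some continuous positive function $\underline f$, called a minorant.*

In other words, $f$ is bounded away from zero on compact sets. This is the property of positive densities used in the proofs of [6]. No upper bound on $f$ is required.

When the true instance is $\boldsymbol\mu$, let $\Lambda_{a,n}(z)=\exp(n\,\ell(\hat\mu_{a,n};z,\mu_a))$. By (1), this function is unimodal with mode $\hat\mu_{a,n}$, and
$$\sup_z\Lambda_{a,n}(z)=e^{n d(\hat\mu_{a,n},\mu_a)},\qquad \sup_{z\le u}\Lambda_{a,n}(z)=\Lambda_{a,n}(u)\,e^{n d^+(\hat\mu_{a,n},u)}.\tag{4}$$
For a vector $\boldsymbol n$ of positive sample sizes, set
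$$\Lambda_{\boldsymbol n}(\boldsymbol\lambda)=\prod_a\Lambda_{a,n_a}(\lambda_a),\qquad M_{\boldsymbol n}(S)=\int_S\Lambda_{\boldsymbol n}\,d\Pi,\qquad M_{\boldsymbol n}=M_{\boldsymbol n}(J^K).$$
The posterior is $\Pi_{\boldsymbol n}(S)=M_{\boldsymbol n}(S)/M_{\boldsymbol n}$. We write $\Lambda_t,M_t,\Pi_t$ when $n_a=N_a(t)$ for all $a$. As in the method of mixtures [12], $M_t(S)$ is a martingale with mean $\Pi(S)$.

The next lemma bounds the Occam factor deterministically.

**Lemma 4.** *Let $I\subset J$ be a compact interval and $\varepsilon>0$. There is $\kappa>0$, depending on the admissible prior only through its minorant, such that for all $\boldsymbol z\in I^K$, all $\boldsymbol n$ and all observations,*
$$M_{\boldsymbol n}(Q(\boldsymbol z,\varepsilon))\ge\kappa\,\Lambda_{\boldsymbol n}(\boldsymbol z)\prod_an_a^{-1/2}.$$

**Proof.** Substitute $\theta(\lambda_a)=\theta(z_a)+h_a$ and restrict to $|h_a|\le h_0/\sqrt{n_a}$. For small $h_0$, this region lies in the cube and in a fixed compact set. On it, the density and the Jacobian are bounded below, and (1) gives
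$$\Lambda_{a,n_a}(\lambda_a)\ge\Lambda_{a,n_a}(z_a)\exp\big(n_ah_a(\hat\mu_{a,n_a}-z_a)-C\big).$$
It remains to use $\int_{-r}^re^{sh}dh\ge2r$, valid for every real $s$. ∎

## 3 The worst-case regret over priors

### 3.1 Algorithms and main results

Both algorithms start by drawing each arm once. *Bayes-UCB* then selects an arm $A_{t+1}$ maximizing the quantile $q_a(t)$ defined by
$$\Pi_t(\lambda_a>q_a(t))=\delta_t,$$
with arbitrary tie-breaking. We allow any nonincreasing sequence $\delta_t\in(0,1/2]$ with $\delta_t=t^{-1+o(1)}$. This includes the choice $1/(t\log^ct)$ of [6], capped at $1/2$, for every $c\ge0$. *Thompson Sampling* draws $\boldsymbol\lambda$ from $\Pi_t$ and selects its largest coordinate. All results of this section hold for both algorithms.

**Theorem 5.** *Let $\mu_1>\mu_2>\dots>\mu_K$ belong to $J$, and let $\varrho=\varrho(\mu_1,\mu_2)$.*

1. *For every admissible prior, $R_{\boldsymbol\mu}(T)\le T^{(1-\varrho/2)_++o(1)}$.*
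2. *If $\varrho<2$, there is a prior with a positive $C^\infty$ density on $J^K$ for which*
$$R_{\boldsymbol\mu}(T)=T^{1-\varrho/2+o(1)}.$$
3. *If $\varrho>2$ and $a\ne1$, then $\mathbb E[N_a(T)]/\log T\to1/d(\mu_a,\mu_1)$ for every continuous positive prior density. Over all admissible priors,*
$$\sup_\Pi\ \limsup_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\log T}=\frac{3}{2\,d(\mu_a,\mu_1)}.$$

Lemma 1 gives the following values.

| Rewards | $\varrho$ | Polynomial regret is possible exactly when |
|---|---|---|
| Gaussian, known variance | $1$ | always (exponent $1/2$) |
| Gamma, known shape | $1$ | always (exponent $1/2$) |
| Poisson | $\mu_1/\mu_2$ | $\mu_1<2\mu_2$ |
| Bernoulli | $\log(1-\mu_1)/\log(1-\mu_2)$ | $1-\mu_1>(1-\mu_2)^2$ |

The prior in statement 2 is built for the instance. One prior can also attain the worst case on a topologically large set of instances, in the spirit of Freedman's theorem on Bayesian inconsistency [3]. We write $\varrho(\boldsymbol\mu)$ for the ratio computed from the two largest means.

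**Theorem 6.** *There are a prior with a positive $C^\infty$ density and a dense $G_\delta$ subset of $J^K$ on which*
$$\limsup_{T\to\infty}\frac{\log R_{\boldsymbol\mu}(T)}{\log T}=\Big(1-\frac{\varrho(\boldsymbol\mu)}2\Big)_+ .$$

The assumption of distinct means cannot be removed from the upper bound.

**Proposition 7.** *If two suboptimal arms have the same mean, there is an admissible prior for which $R_{\boldsymbol\mu}(T)=T^{1-o(1)}$.*

The worst-case exponent is thus determined at every instance with a unique best arm. Statement 3 of Theorem 5 is proved in Appendix B, and Proposition 7 in Appendix C.

We will repeatedly use the following *blocking rule*, which is immediate from the definitions. Suppose that, for two arms $a\ne j$ and some $z$,
$$\Pi_t(\lambda_a>z)+\Pi_t(\lambda_j\le z)\le e_t .\tag{5}$$
Then Thompson Sampling selects $a$ with conditional probability at most $e_t$. If $e_t<\delta_t$, Bayes-UCB does not select $a$, because $q_a(t)\le z<q_j(t)$.

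### 3.2 Tail bounds for the number of draws

Statement 1 of Theorem 5 follows by summing the next bound over $n$.

**Proposition 8.** *In the setting of Theorem 5, let $0<\beta<\min(1,\varrho/2)$. For every admissible prior, every $a\neq1$ and all $1\le n\le T$,*
$$\mathbb P(N_a(T)\ge n)\le T^{o(1)}n^{-\beta}.$$
*If $\varrho>2$, this also holds for some $\beta\in(1,2)$. The term $o(1)$ does not depend on $n$, and depends on the prior only through its minorant.*

All $o(\cdot)$ terms in this subsection are deterministic and have this uniformity. Fix $\varepsilon>0$ smaller than a third of each gap between two means, with $[\mu_K-\varepsilon,\mu_1+\varepsilon]\subset J$. Given a threshold $s_T$, call arm $a$ *settled* at time $t$ if $N_a(t)\ge s_T$. The *leader* is the settled arm with the largest mean, so it can only improve over time.

The next lemma, proved in Appendix A, contains all we need to know about the algorithms.

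**Lemma 9.** *There are integers $s_T=\lceil C_1\log T\rceil$ and $H_T=T^{o(1)}$ with $H_T\ge s_T$, and events $E_T$ of probability $1-O(T^{-3})$, on which the following hold.*

- *(a) For all $a$ and $n\le T$, $n\,d(\hat\mu_{a,n},\mu_a)\le4\log T$.*
- *(b) If $a$ is settled at time $t<T$, then $\Pi_t(|\lambda_a-\mu_a|\ge\varepsilon)\le T^{-4}$. If moreover $A_{t+1}=a$, then $a$ is the leader at time $t$.*
- *(c) If $N_a(T)\ge2n$ for an integer $n\ge s_T$, there is a time $t<T$ at which $a$ is the leader and $\Pi_t(\lambda^*>\mu_a+\varepsilon)\le H_T/n$.*

**Proof of Proposition 8.** Write $H=H_T$, $v=\mu_2+\varepsilon$, $u=\mu_2+2\varepsilon$ and $U=\{\lambda_1>v\}$.

List the suboptimal arms drawn at least $8H$ times from worst to best, as $a_1>a_2>\dots>a_r$. Define $n_i\in\{4H,8H,16H,\dots\}$ by $2n_i\le N_{a_i}(T)<4n_i$. There are $T^{o(1)}$ possible lists $(a_i,n_i)_i$. Fix one, and let $F$ be the part of $E_T$ on which it occurs. Put
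$$x_i=\log n_i,\qquad X_i=x_1+\dots+x_i .$$
The proposition is trivial for $n<8H$. By a union bound, it therefore suffices to prove, for each $k\le r$,
$$-\log\mathbb P(F)\ge\beta x_k-o(\log T).\tag{6}$$

Let $\tau_0=0$. Let $\tau_i$ be the first time after $\tau_{i-1}$ at which $a_i$ is the leader and $\Pi_t(\lambda^*>\mu_{a_i}+\varepsilon)\le H/n_i$, capped at $T$. These are stopping times. On $F$ they are smaller than $T$, by (c) and the monotonicity of the leader. Define
$$S_i=\{\mu_{a_i}-\varepsilon<\lambda^*\le\mu_{a_i}+\varepsilon\}\quad(i\le k),\qquad S_{k+1}=U.$$
On $F$, (b) gives $\Pi_{\tau_i}(S_i)\ge1/2$, while $S_{i+1}$ and $U$ both lie in $\{\lambda^*>\mu_{a_i}+\varepsilon\}$. Also, at time $\tau_i$ every arm other than $a_1,\dots,a_i$ has fewer than $8H$ draws. Hence, on $F$ and for $i\le k$,
$$\frac{M_{\tau_i}(S_i)}{M_{\tau_i}(S_{i+1}\cup U)}\ge\frac{n_i}{2H},\qquad \prod_aN_a(\tau_i)\le T^{o(1)}e^{X_i}.\tag{7}$$

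*Step 1: a mixture that changes with the leader.* Let $\phi>0$ have mean at most one under $\nu^z$ for every $z\le v$, and put $\Phi_t=\prod_{s\le N_1(t)}\phi(Y_{1,s})$. For $i\le k$ we have $S_i\subset\{\lambda_1\le v\}$, so $\Phi_tM_t(S_i)$ is a positive supermartingale. By successive applications of optional stopping,
$$W=\Phi_{\tau_1}M_{\tau_1}(S_1)\prod_{i=2}^k\frac{\Phi_{\tau_i}M_{\tau_i}(S_i)}{\Phi_{\tau_{i-1}}M_{\tau_{i-1}}(S_i)}
=\Phi_{\tau_k}M_{\tau_k}(U)\prod_{i=1}^k\frac{M_{\tau_i}(S_i)}{M_{\tau_i}(S_{i+1})}$$
has expectation at most one. Bound $M_{\tau_k}(U)$ from below by Lemma 4 at the point $(z,\mu_2,\dots,\mu_K)$, and use (7). On $F$ this yields
$$W\ge T^{-o(1)}\,e^{X_k/2}\,\Phi_{\tau_k}\,\Lambda_{1,N_1(\tau_k)}(z)\qquad\text{for }z\in\{u,\mu_1\}.\tag{8}$$

With $\phi=1$ and $z=\mu_1$, Markov's inequality gives $-\log\mathbb P(F)\ge X_k/2-o(\log T)$. Each successive leader thus costs a factor $n_i$ and gives back only $\sqrt{n_i}$. This proves (6) for $\beta\le1/2$. By Lemma 1, we may assume from now on that $w$ is finite.

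*Step 2: the best arm must look bad.* Let $D_i=N_1(\tau_i)\,d^+(\hat\mu_{1,N_1(\tau_i)},u)$. We claim that, on $F$,
$$D_i\ge x_i-X_i/2-o(\log T)\qquad(i\le k).\tag{9}$$
Fix $z_0\in J$ with $z_0<\mu_K$, and set $\eta=4w(z_0)/w(\mu_K)$. By (3) and (a), $n\,d^+(\hat\mu_{a,n},z_0)\le\eta\log T$ for all $a$ and $n\le T$.

Let $z_1=u$. For $a\ne1$, let $z_a$ maximize $\Lambda_{a,N_a(\tau_i)}$ over $[z_0,u]$. All coordinates are at most $u$ on $S_i$. So (4) on the one hand, and Lemma 4 with (7) on the other, give
$$M_{\tau_i}(S_i)\le T^{K\eta}e^{D_i}\Lambda_{\tau_i}(\boldsymbol z),\qquad M_{\tau_i}(U)\ge T^{-o(1)}e^{-X_i/2}\Lambda_{\tau_i}(\boldsymbol z).$$
The first inequality in (7) then yields $x_i\le D_i+X_i/2+(K\eta+o(1))\log T$. Since $\eta\to0$ as $z_0\downarrow\mu^-$, (9) follows.

*Step 3: the exponent $\varrho/2$.* Let $\varrho'=w(\mu_1)/w(u)$, which tends to $\varrho$ as $\varepsilon\to0$. If $D_k>0$, then (1) and (3) give $\Lambda_{1,N_1(\tau_k)}(u)\ge e^{(\varrho'-1)D_k}$. Use (8) with $\phi=1$, taking $z=u$ if $D_k>0$ and $z=\mu_1$ otherwise. Since $D_k\ge0$, (9) and Markov's inequality give, for every $\rho\in[1,\varrho']$,
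$$-\log\mathbb P(F)\ge X_k/2+(\rho-1)(x_k-X_k/2)-o(\log T).\tag{10}$$
For $\rho\le2$ the main term is at least $\rho x_k/2$, because $X_k\ge x_k$. Taking $\rho=2\beta$, with $\varepsilon$ small enough, proves (6) for $1/2<\beta<\min(1,\varrho/2)$.

*Step 4: the case $\varrho>2$.* Choose $\varepsilon$ so that $\varrho'>2$. Take $\phi$ from Lemma 2, with $u'=\mu_1$. By the second inequality in (3),
$$\Phi_{\tau_k}\Lambda_{1,N_1(\tau_k)}(u)\ge\exp\Big(g\sum_{s\le N_1(\tau_k)}(u-Y_{1,s})_+\Big)\ge\exp\Big(\kappa\max_{i\le k}D_i\Big).$$
Inequality (9) reads $X_i\le2X_{i-1}+2D_i+o(\log T)$, with $X_0=0$. Hence $X_k\le2^K\max_{i\le k}D_i+o(\log T)$. So (8) gives, for a constant $g'>0$,
$$-\log\mathbb P(F)\ge(1/2+g')X_k-o(\log T).\tag{11}$$
Fix $h>0$ with $(1/2+g')(2-h)>1$. If $X_k\ge(2-h)x_k$, then (11) proves (6) for some $\beta>1$. Otherwise, the main term of (10) with $\rho=\varrho'$ equals
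$$x_k+(\varrho'-2)(x_k-X_k/2)\ge\big(1+(\varrho'-2)h/2\big)x_k,$$
with the same conclusion. ∎

### 3.3 Construction of the priors

We place a narrow bump of prior mass at a point that is right about all the suboptimal arms and wrong about the best one.

**Lemma 10.** *Let $\mu_1>\dots>\mu_K>x$ belong to $J$, let $v_0\in(x,\mu_2)$, and put $\boldsymbol m=(x,\mu_2,\dots,\mu_K)$. Fix a minorant $\underline f$, constants $p,B>0$, and*
$$\alpha<1-\frac{d(x,\mu_1)}{2\,d(x,\mu_2)}.$$
*There is $T_0$ such that $R_{\boldsymbol\mu}(T)>T^\alpha$ for every $T\ge T_0$ and every prior with minorant $\underline f$ that satisfies*

- *(i) $\Pi(Q(\boldsymbol m,1/T))\ge p$;*
- *(ii) $\Pi(\lambda_1>v_0,\ |\lambda_2-\mu_2|\le r)\le Br$ for all $r\ge1/T$.*

**Proof.** Choose $v\in[v_0,\mu_2)$ and $\eta\in(0,1)$ such that
$$1-\Big(\frac12+\eta\Big)\frac{d(x,\mu_1)+\eta}{d(x,v)}>\alpha .$$
Set $n_T=\lceil(\frac12+\eta)\log T/d(x,v)\rceil$ and $t_0=\lceil\log^{3/2}T\rceil$.

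We first run the algorithm on the instance $\boldsymbol m$, whose best arm is arm 2, and take likelihood ratios with respect to $\boldsymbol m$. The following hold with probability tending to one, uniformly over the priors considered.

- For $a\neq2$, $N_a(t_0)\le\sqrt{t_0}$ and $N_a(T)\le T^{o(1)}$. This is Proposition 8 with $\beta=1/3$, at the horizons $t_0$ and $T$. Hence $N_1(t_0)<n_T$, and $N_2(t)\ge\max(t_0/2,\ tT^{-o(1)})$ for $t_0\le t\le T$.
- For all $a$ and $n\le T$, both $n\,d(\hat\mu_{a,n},m_a)$ and $\sqrt n\,|\hat\mu_{a,n}-m_a|$ are at most $\sqrt{\log T}$, by the law of the iterated logarithm.
- $\sup_{z\ge v}\Lambda_{1,n_T}(z)\le T^{-(1+\eta)/2}$, by the law of large numbers and unimodality.

On this event, let $t_0\le t<T$. Each factor of $\Lambda_t$ is at most $T^{o(1)}$, by (4). By (1), $\Lambda_t\ge1/2$ on $Q(\boldsymbol m,1/T)$ for large $T$, so $M_t\ge p/2$.

Let $r=\log^{2/3}T/\sqrt{N_2(t)}$, which tends to zero uniformly in $t$. By (1) and unimodality, $|z-\mu_2|\ge r$ implies
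$$\Lambda_{2,N_2(t)}(z)\le\exp\big(C\log^{7/6}T-\kappa\log^{4/3}T\big)\le T^{-3}.$$
If $N_1(t)=n_T$, condition (ii) therefore gives, for large $T$,
$$\Pi_t(\lambda_1>v)+\Pi_t(\lambda_2\le v)\le T^{-2}+T^{o(1)}\,r\,T^{-(1+\eta)/2}\le\frac{T^{-\eta/4}}{\sqrt{Tt}}=:e_t .$$
We have $e_t\le T^{-\eta/4}/t<\delta_t$ and $\sum_{t<T}e_t\le2T^{-\eta/4}$. By the blocking rule, $\mathbb P_{\boldsymbol m}(N_1(T)\le n_T)\to1$ uniformly. Under $\boldsymbol m$, arm 1 thus receives only about half of the Lai-Robbins number of draws.

We finish with the change of measure of [9]. The event $\{N_1(T)\le n_T\}$ depends on the rewards of arm 1 only through the first $n_T$. By the law of large numbers, for large $T$,
$$\mathbb P_{\boldsymbol\mu}(N_1(T)\le n_T)=\mathbb E_{\boldsymbol m}\big[\mathbf 1_{N_1(T)\le n_T}\,\Lambda_{1,n_T}(\mu_1)\big]\ge\tfrac12e^{-n_T(d(x,\mu_1)+\eta)}.\tag{12}$$
The regret is at least $(\mu_1-\mu_2)(T-n_T)$ times this probability, and this product exceeds $T^\alpha$ for large $T$. ∎

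Below, $f_0$ is a product of bounded positive $C^\infty$ densities on $J$. A *bump* is a $C^\infty$ probability density with compact support in $J^K$.

**Proof of Theorem 5, statement 2.** Take $x_i\downarrow\mu^-$ with $x_1<\mu_K$, and $v_0\in(x_1,\mu_2)$. By Lemma 1, we can choose exponents $\alpha_i\to1-\varrho/2$ such that Lemma 10 applies to $(x_i,\alpha_i)$.

Apply it with minorant $f_0/2$, with $p=2^{-i-1}$, and with $B$ a bound on the marginal densities of $f_0$. Let $T_i$ be the resulting thresholds, taken strictly increasing. Let $h_i$ be a bump supported in $\{\lambda_1<v_0\}$ and in the cube of radius $1/T_{i+1}$ around $(x_i,\mu_2,\dots,\mu_K)$. Put
$$f=\tfrac12f_0+\sum_{i\ge1}2^{-i-1}h_i .$$
A compact subset of $J^K$ meets finitely many of the supports, so $f$ is a positive $C^\infty$ density. Lemma 10 gives $R_{\boldsymbol\mu}(T)>T^{\alpha_i}$ for $T_i\le T\le T_{i+1}$. Statement 1 is the matching upper bound. ∎

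**Proof of Theorem 6.** Write $\alpha(\boldsymbol\mu)=1-\varrho(\boldsymbol\mu)/2$. Let $(\boldsymbol\mu^i)_{i\ge1}$ visit infinitely often each point of a countable dense set of instances with distinct means. Choose $x_i\to\mu^-$ so that Lemma 10 applies, after relabeling the arms, to $\boldsymbol\mu^i$, $x_i$ and the exponent $\alpha(\boldsymbol\mu^i)-1/i$. Let $\boldsymbol m^i$ be the corresponding point, and fix a corresponding $v_0$ for each $i$.

Start from $T_0=1$. At stage $i$, set $p_i=2^{-i-1}/T_{i-1}$, and let $B_i$ bound the marginal densities of $f_0+\sum_{j<i}p_jh_j$. Choose $T_i>T_{i-1}$ beyond the threshold of Lemma 10 for the minorant $f_0/2$ and the constants $p_i$ and $2B_i+1$. Let $h_i$ be a bump supported in $Q(\boldsymbol m^i,1/T_i)$ and outside the half-space appearing in (ii).

The density $f=(1-\sum_ip_i)f_0+\sum_ip_ih_i$ is again positive and smooth. The bumps after stage $i$ have total mass at most $1/T_i$, so (i) and (ii) hold at the horizon $T_i$. Thus $\boldsymbol\mu^i$ belongs to
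$$O_i=\big\{\boldsymbol\mu\text{ with distinct means}:\ R_{\boldsymbol\mu}(T_i)>T_i^{\alpha(\boldsymbol\mu)-1/i}\big\}.$$
This set is open, because $\alpha$ is continuous by Lemma 1 and $R_{\boldsymbol\mu}(T_i)$ is continuous by Scheffé's lemma. By Baire's theorem, $\bigcap_k\bigcup_{i\ge k}O_i$ is a dense $G_\delta$. On it the upper limit is at least $\alpha(\boldsymbol\mu)$, and it is nonnegative because of the initial draws. Statement 1 of Theorem 5 concludes. ∎

## 4 An optimal index for dependent priors

The failure above requires one arm to have exponentially more observations than another. Removing this imbalance from the index restores optimality.

**Definition 11.** *Let $\psi$ be integer-valued, with $\psi(n)\ge n$ and $\log\psi(n)=o(n)$. The truncated index $\tilde q_a(t)$ is the quantile of order $1-\delta_t$ of $\lambda_a$ under $\Pi_{\boldsymbol n}$, where $n_j=\min\big(N_j(t),\psi(N_a(t))\big)$. Truncated Bayes-UCB draws each arm once and then selects an arm with the largest truncated index.*

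For a product prior this is Bayes-UCB itself. The next theorem therefore extends the optimality result of [6] to joint priors, without clipping and with $c>0$ in place of $c\ge7$.

**Theorem 12.** *Assume in addition that $\sum_{t\le T}\delta_t=o(\log T)$. For every admissible prior, every $\boldsymbol\mu\in J^K$ and every suboptimal arm $a$, truncated Bayes-UCB satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\log T}\le\frac1{d(\mu_a,\mu^*)}.$$

**Proof.** Let arm 1 be optimal and take $\mu_a<v<u<\mu_1$. Let $\mathcal N_j(n)$ be the set of vectors $\boldsymbol n$ with $n_j=n$ and all coordinates between $1$ and $\psi(n)$. It has $e^{o(n)}$ elements. If $a$ is selected while $\tilde q_1(t)>v$, then $\tilde q_a(t)>v$. Hence
$$\mathbb E[N_a(T)]\le1+\sum_{t=K}^{T-1}\mathbb P(\tilde q_1(t)\le v)+\sum_{n\ge1}\mathbb P\big(\exists\,\boldsymbol n\in\mathcal N_a(n):\Pi_{\boldsymbol n}(\lambda_a>v)>\delta_T\big).$$

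For $\boldsymbol n\in\mathcal N_1(n)$, Lemma 2 with $u'=\mu_1$ and Lemma 4 give respectively
$$\mathbb E\bigg[\frac{M_{\boldsymbol n}(\lambda_1\le v)}{\Lambda_{1,n}(u)}\bigg]\le e^{-gn},\qquad M_{\boldsymbol n}(\lambda_1>v)\ge\kappa\,\psi(n)^{-K/2}\Lambda_{1,n}(u).$$
The posterior odds of $\{\lambda_1\le v\}$ thus have expectation at most $e^{-gn+o(n)}$. If $\tilde q_1(t)\le v$, these odds are at least $1/(2\delta_t)$ for some $n$ and some $\boldsymbol n\in\mathcal N_1(n)$. Markov's inequality and a union bound give $\mathbb P(\tilde q_1(t)\le v)\le C\delta_t$. The first sum is therefore $o(\log T)$.

Let $0<d'<d(\mu_a,v)$ and $G_n=\{\sup_{z\ge v}\Lambda_{a,n}(z)\le e^{-nd'}\}$. By (1) and (2), $\sum_n\mathbb P(G_n^c)<\infty$. For $\boldsymbol n\in\mathcal N_a(n)$, Lemma 4 gives $M_{\boldsymbol n}\ge\kappa\,\psi(n)^{-K/2}$. The likelihood ratios of the other arms have mean one, so
$$\mathbb E\big[\mathbf 1_{G_n}\Pi_{\boldsymbol n}(\lambda_a>v)\big]\le e^{-nd'+o(n)}.$$
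The second sum is thus at most
$$C+\sum_n\min\big(1,e^{-nd'+o(n)}/\delta_T\big)\le(1+o(1))\frac{\log T}{d'}.$$
Let $d'\uparrow d(\mu_a,v)$ and then $v\uparrow\mu_1$. ∎

## 5 Conclusion

The insensitivity of Bayes-UCB to its prior relies on independence. At an instance with distinct means, it extends to all continuous positive joint densities when $\varrho>2$. When $\varrho<2$ it fails for every value of the parameter $c$, with worst-case exponent exactly $1-\varrho/2$. Limiting how much each index borrows from the other arms removes the problem.

At $\varrho=2$ we know that the exponent is zero, but not whether the regret is logarithmic. Our smooth examples have increasingly narrow peaks near the boundary of $J^K$, or at infinity. Which conditions on the density make the unmodified algorithms optimal at every instance is a question we leave open.

---

Appendix A proves Lemma 9. Appendix B treats the logarithmic regime, and Appendix C treats tied arms. In the last two, estimates hold almost surely and the $o(1)$ terms may be random.

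They use Lévy's form of the Borel-Cantelli lemma [16, Section 12.15]. For adapted events with conditional probabilities $p_t$, almost surely one of two things happens. Either $\sum p_t<\infty$ and finitely many events occur, or $\sum p_t=\infty$ and the number occurring up to time $T$ is equivalent to $\sum_{t\le T}p_t$.

They also use a *pole at $\boldsymbol m$*, by which we mean the probability density proportional to $\|\boldsymbol\lambda-\boldsymbol m\|^{-K}\log^{-2}\|\boldsymbol\lambda-\boldsymbol m\|$ on a small cube $Q(\boldsymbol m,\varepsilon)$. It gives mass of order $1/\log(1/r)$ to $Q(\boldsymbol m,r)$.

## A Proof of Lemma 9

By (2), statement (a) fails with probability at most $2KT^{-3}$. Assume that it holds, and that $T$ is large.

*Statement (b).* Let $\kappa_1=\frac12\min_{a,\pm}d(\mu_a,\mu_a\pm\varepsilon)$. For $n\ge s_T$ we have $d(\hat\mu_{a,n},\mu_a)\le4/C_1$. If $C_1$ is large, (1) and unimodality then give $\Lambda_{a,n}(z)\le e^{-\kappa_1n}$ whenever $|z-\mu_a|\ge\varepsilon$. The other factors of $\Lambda_t$ are at most $T^4$ each, and $M_t\ge\kappa T^{-K/2}$ by Lemma 4. So a settled arm satisfies
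$$\Pi_t(|\lambda_a-\mu_a|\ge\varepsilon)\le\kappa^{-1}T^{5K-\kappa_1C_1}\le T^{-4}$$
for $C_1$ large enough.

If $a$ is settled and the leader is $j\ne a$, then (5) holds with $z=\mu_a+\varepsilon$ and $e_t=2T^{-4}$. Bayes-UCB does not select $a$. For Thompson Sampling, the probability that such a selection occurs before time $T$ is at most $2KT^{-3}$, and we remove this event from $E_T$.

*Statement (c).* By (b), arm $a$ is the leader just before each of its draws numbered $n+1,\dots,2n$. This gives $n$ times $t$, all in $[n,T)$.

For Bayes-UCB, at such a time every index is at most $q_a(t)\le\mu_a+\varepsilon$. Hence $\Pi_t(\lambda^*>\mu_a+\varepsilon)\le K\delta_n$. It suffices to take $H_T\ge K\max_{n\le T}n\delta_n$, which is $T^{o(1)}$.

For Thompson Sampling, let $I_t$ indicate that $A_{t+1}$ is not settled at time $t$, and let $p_t$ be its conditional mean. The conditional mean of $e^{-I_t}$ is at most $e^{-p_t/2}$, so
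$$\mathbb E\exp\Big(\sum_{t<T}(p_t/2-I_t)\Big)\le1.$$
Since $\sum_tI_t\le Ks_T$, we get $\sum_{t<T}p_t\le2Ks_T+6\log T$ outside an event of probability at most $T^{-3}$. When $a$ is the leader, (b) gives $\Pi_t(\lambda^*>\mu_a+\varepsilon)\le p_t+KT^{-4}$. Averaging over the $n$ times proves (c) with $H_T\ge2Ks_T+6\log T+1$.

The prior entered this proof only through Lemma 4, which gives the required uniformity. ∎

## B Proof of Theorem 5, statement 3

### B.1 Reduction to almost sure bounds

For $a\ne1$, let $Z_a$ count the times $t$ with $A_{t+1}=a$ and $N_a(t)\ge s_{t+1}$. Then $N_a(T)\le s_T+Z_a$. Lemma 9(b), applied with horizon $t+1$, gives
$$\mathbb E[Z_a]\le\sum_t\Big(\mathbb P(E_{t+1}^c)+\mathbb P(N_1(t)<s_{t+1})\Big).$$
For large $t$, the inequality $N_1(t)<s_{t+1}$ forces some suboptimal arm to have at least $t/K$ draws. Proposition 8 with $\beta>1$ shows that the series converges.

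The ratios $N_a(T)/\log T$ are thus dominated by an integrable variable. By Fatou's lemma and its reverse form, almost sure bounds on their upper and lower limits pass to expectations. Moreover, almost surely, $N_a(t)=O(\log t)$ for $a\ne1$.

By the law of the iterated logarithm and (4), each factor of $\Lambda_t$ is at most $t^{o(1)}$. With Lemma 4 this gives
$$t^{-1/2-o(1)}\le M_t\le t^{o(1)}.\tag{13}$$
By the strong law, $\Pi_t(|\lambda_1-\mu_1|\ge\varepsilon)$ decays exponentially for each $\varepsilon>0$. Likewise, for $a\ne1$ and fixed $z\neq\mu_a$,
$$\Lambda_{a,N_a(t)}(z)=t^{o(1)}e^{-N_a(t)d(\mu_a,z)}.\tag{14}$$
The same expression bounds $\Lambda_{a,N_a(t)}$ on the whole side of $z$ that does not contain $\mu_a$.

### B.2 From posterior bounds to numbers of draws

Fix $a\ne1$, $z\in(\mu_a,\mu_1)$ and a small $\varepsilon>0$. Let $\boldsymbol m$ be $\boldsymbol\mu$ with $\mu_a$ replaced by $\mu_1+3\varepsilon$. Put $S=Q(\boldsymbol m,\varepsilon)$ and $d_\varepsilon=d(\mu_a,\mu_1+3\varepsilon)$. On $S$ we have $\lambda_a=\lambda^*>\mu_1+2\varepsilon$. For $\gamma>-1$, two implications hold:

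**(U)** If $\Pi_t(\lambda_a>z)\le t^{\gamma+o(1)}e^{-N_a(t)d(\mu_a,z)}+t^{-2}$, then $\limsup N_a(T)/\log T\le(1+\gamma)/d(\mu_a,z)$.

**(L)** If $\Pi_t(S)\ge\min\big(\frac12,\ t^{\gamma-o(1)}e^{-N_a(t)d_\varepsilon}\big)$, then $\liminf N_a(T)/\log T\ge(1+\gamma)/d_\varepsilon$.

For (U), let $\eta\in(0,1)$ and consider the large times at which $N_a(t)\,d(\mu_a,z)\ge(1+\gamma+\eta)\log t$. At these times (5) holds with $j=1$ and $e_t=t^{-1-\eta/2}$. By the blocking rule and Lévy's lemma, arm $a$ is selected at only finitely many of them.

If the conclusion of (L) fails, there are $\eta>0$ and infinitely many $T$ such that $\Pi_t(S)\ge T^{\eta-1}$ throughout $[T/2,T]$. For Bayes-UCB, $q_a(t)>\mu_1+2\varepsilon>q_1(t)$ on these intervals when $T$ is large, which contradicts $N_1(T)=T-O(\log T)$. For Thompson Sampling, Lévy's lemma gives $N_a(T)\ge T^\eta/3$ infinitely often, which contradicts $N_a(T)=O(\log T)$.

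### B.3 The three classes of priors

*Any admissible prior.* By (13) and (14), (U) applies with $\gamma=1/2$. Letting $z\uparrow\mu_1$ gives the upper bound $3/(2d(\mu_a,\mu_1))$. By Lemma 4 at $\boldsymbol m$, (13) and (14), (L) applies with $\gamma=-1/2$. So every arm eventually has at least $\kappa\log t$ draws, for a deterministic $\kappa>0$.

Choose a compact interval $I\subset J$ containing the means, whose endpoints $y$ satisfy $\kappa\,d(\mu_j,y)\ge4$ for all $j$. Then $\Lambda_t\le t^{-4+o(1)}$ outside $I^K$. Also $\int_I\Lambda_{1,N_1(t)}\le t^{-1/2+o(1)}$, by (1) and the quadratic lower bound on $d$. Consequently, if the prior density is bounded on $A\cap I^K$ for a measurable set $A$, then
$$M_t(A)\le t^{-4+o(1)}+t^{-1/2+o(1)}\sup_{\boldsymbol\lambda\in A}\prod_{j\ne1}\Lambda_{j,N_j(t)}(\lambda_j).\tag{15}$$

*A continuous density.* Inequality (15) applies to $A=J^K$ and to $A=\{\lambda_a>z\}$. With (13) and (14), it shows that $M_t=t^{-1/2+o(1)}$ and that (U) applies with $\gamma=0$. Lemma 4 then shows that (L) applies with $\gamma=0$. Letting $z\uparrow\mu_1$ and $\varepsilon\downarrow0$ gives the limit $1/d(\mu_a,\mu_1)$.

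*A density with a pole.* Take $f=(f_0+h)/2$, where $h$ is the pole at $\boldsymbol m$ supported in $S$. By (15), $M_t(S^c)\le t^{-1/2+o(1)}$. The empirical means are almost surely bounded, so (1) shows that $\Lambda_t/\Lambda_t(\boldsymbol m)$ is bounded below on $Q(\boldsymbol m,1/t)$. Therefore $M_t(S)\ge t^{-o(1)}e^{-N_a(t)d_\varepsilon}$, and (L) applies with $\gamma=1/2$. Letting $\varepsilon\downarrow0$ shows that the constant $3/2$ cannot be lowered. ∎

## C Proof of Proposition 7

Let arms $j_1$ and $j_2$ share the suboptimal mean $y$, and let $\mathcal B=\{a:\mu_a>y\}$. Fix $x<v<y$ in $J$. Define $\boldsymbol m$ from $\boldsymbol\mu$ by setting $m_a=x$ for $a\in\mathcal B$. Take $f=(f_0+h)/2$, where $h$ is a pole at $\boldsymbol m$ with radius $\varepsilon<v-x$.

We work under $\boldsymbol m$. By (1), (4) and the law of the iterated logarithm, almost surely and uniformly in $n\le t$:

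- $\Lambda_{a,n}\le t^{o(1)}$ everywhere;
- $\Lambda_{a,n}(z)\ge t^{-o(1)}$ if $|z-m_a|\le\min(\varepsilon,2/\sqrt n)$;
- for large $t$, $\Lambda_{a,n}(z)\le t^{-4}$ if $n\ge\sqrt t$ and $|z-m_a|\ge\log t/\sqrt{4Kn}$.

In particular $M_t=t^{o(1)}$. We claim that $N_j(t)=t^{1-o(1)}$ for $j\in\{j_1,j_2\}$.

For Thompson Sampling, the part of $Q(\boldsymbol m,1/t)$ on which $\lambda_j=\lambda^*$ has prior mass $t^{-o(1)}$, by symmetry of $h$. Its posterior mass is therefore $t^{-o(1)}$, and Lévy's lemma proves the claim.

For Bayes-UCB, put $r_t=\log t/\sqrt t$. For large $t$, an arm with at least $t/(4K)$ draws has index at most $y+r_t$. Consider the box
$$\big\{r_t<\lambda_j-y<2r_t,\ \ |\lambda_i-m_i|<t^{-1/2}\text{ for }i\ne j\big\},$$
which has prior mass $t^{-o(1)}$. If $N_j(t)\le t/\log^2t$, its posterior mass is also $t^{-o(1)}$, so $q_j(t)>y+r_t$. If $N_j(T)\le T/(2\log^2T)$ for a large $T$, then only arms with fewer than $T/(4K)$ draws are selected during $[T/2,T)$. These account for at most $T/4+K$ rounds, a contradiction. The claim follows.

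Now let $a\in\mathcal B$. On $\{\lambda_a>v\}$ the density is $f_0/2$. The part of this set where $\lambda_{j_1}$ and $\lambda_{j_2}$ are both within $t^{-1/2+o(1)}$ of $y$ has prior mass at most $t^{-1+o(1)}$. On the rest, $\Lambda_t\le t^{-3}$. With the strong law for arm $a$, this gives
$$\Pi_t(\lambda_a>v)+\Pi_t(\lambda_{j_1}\le v)\le t^{-1+o(1)}e^{-N_a(t)d(x,v)/2}+t^{-2}.$$
By the blocking rule and Lévy's lemma, $N_a(T)=o(\log T)$ almost surely under $\boldsymbol m$.

Fix $\eta>0$, and apply the change of measure (12) to all the arms of $\mathcal B$ at once. Under $\boldsymbol\mu$, with probability at least $T^{-C\eta}$ for large $T$, none of them is drawn more than $\lceil\eta\log T\rceil$ times. Here $C$ does not depend on $\eta$. Every optimal arm belongs to $\mathcal B$, so $R_{\boldsymbol\mu}(T)\ge\kappa T^{1-C\eta}$. Letting $\eta\downarrow0$ completes the proof. ∎
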